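\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EF}{\mathbb{E}_{\mathbb{F}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HX}{\mathcal{H}_{k_X}}
\newcommand{\Pg}{\mathbb{P}_{g(\theta,\cdot)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\DP}{DP}
\DeclareMathOperator{\Gen}{Gen}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
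\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Near-Minimax Generalisation Error for Robust Bayesian Inference with Measurement Error:\\ The Berkson and Classical Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a covariate is measured with error, a regression model should be judged by its fit to the joint law of the true covariate and the response. Dellaporta and Damoulas bounded this generalisation error, in Maximum Mean Discrepancy (MMD), for a Bayesian Nonparametric Learning procedure. Their bound stays away from zero even when the error law is known. We show that this reflects a real bias of the procedure, and we remove the bias by recentring its kernel features. For Berkson error we obtain an oracle inequality with leading constant one and no assumption on the regression model or on the true regression. With a correct error law its remainder vanishes under standard identifiability conditions. The remainder is minimax optimal up to a factor of order $\sqrt{\log n}$ for every fixed design, every prior error law and every total variation level of misspecification of that law up to $1/2$. One procedure achieves this without knowing the level. For Classical error we prove the same optimality when the prior is correct, and a vanishing bound for regular models when the covariate law is unknown. In the Gaussian case we find the exact rate, which is $n^{-1/2}$ only above a critical kernel lengthscale.
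\end{abstract}

\section{Introduction}

Doses, exposures and incomes are seldom recorded exactly. A regression on the recorded values then describes a different relationship from the one of scientific interest, and a larger sample does not repair the difference. Correcting for this measurement error (ME) requires a regression model and a law for the error, and either may be wrong.

\citet{DD}, henceforth DD, proposed a procedure for this situation called Robust-MEM. Their main results, Theorems 4.1 and 4.2, bound the amount by which the fitted model is further from the truth, in MMD, than the best member of the model. Each bound is an $n^{-1/2}$ term plus terms that depend on the size of the ME. The latter remain positive when the prior is exactly right. The bounds also involve an operator norm $\Lambda$, which is infinite for some standard models. DD complement them with a lower bound of order $n^{-1/2}$, proved in a submodel without ME. The cost of ME itself is therefore left open.

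We determine this cost up to a logarithmic factor. Section~\ref{sec:method} defines a number $\rho(\delta,\eps)$, the value of a convex programme built from the design, the prior error law and the kernel. Suppose that the true Berkson error law is within total variation distance $\eps\le1/2$ of the prior one. With $L=\log(4n)$, we prove that the minimax generalisation error $\mathcal R_n(\eps)$ satisfies
\[
L^{-1/2}\,\rho\big(\sqrt{L/n},\eps\big)\ \lesssim\ \mathcal R_n(\eps)\ \lesssim\ \rho\big(\sqrt{L/n},\eps\big).
\]
The upper bound is attained by a recentred Robust-MEM that does not know $\eps$ and needs no condition on the model. Some change of procedure is necessary: the original can select the wrong member of a two-point, well-specified model with probability tending to one.

\subsection{Paper outline}
Section~\ref{sec:related} describes the two error structures and earlier work. Section~\ref{sec:npl} recalls Robust-MEM and its guarantee, and Section~\ref{sec:method} introduces the recentring. The upper bounds, the lower bound and their special cases are in Section~\ref{sec:theory}. The Appendix contains the proofs.

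\subsection{Notation}
Covariates lie in $\R^d$ and responses in a Polish space $\mathcal Y$. The joint law with marginal $\P_X$ and conditional $\P_{Y|X}$ is $\P_X\times\P_{Y|X}$. Kernels $k_X$ and $k_Y$ have feature maps $\phi$ and $\phi_Y$, and $k=k_X\otimes k_Y$. We write $\mathcal H_k$ for the reproducing kernel Hilbert space (RKHS) of $k$, $\mu_\P$ for the mean embedding of $\P$, and $\MMD_k(\P,\Q)=\|\mu_\P-\mu_\Q\|$. For a law $\P$ on $\R^d$, $\Var[\P]=\int\|\phi-\mu_\P\|^2d\P$ and $\widehat\P$ is the characteristic function. Finally, $\TV(\P,\Q)=\sup_A|\P(A)-\Q(A)|$, $L=\log(4n)$ and $\delta_n=\sqrt{L/n}$. Dirac measures are written $\boldsymbol\delta_x$.

\subsection{Berkson and Classical Measurement Error}\label{sec:related}
The triples $(w_i,x_i,y_i)$, $i\le n$, are independent, and only $(w_i,y_i)$ is observed. Given $(w_i,x_i)$, the response has an arbitrary law $\P^0_{Y|X}(\cdot\mid x_i)$. With $N\sim\F_N^0$, the two error structures are:
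\begin{itemize}
\item \texttt{Berkson}: $X=W+N$, with $N$ independent of $W$;
\item \texttt{Classical}: $W=X+N$, with $N$ independent of $X$.
\end{itemize}
A model is any family $\{\Pg:\theta\in\Theta\}$ of conditional laws of $Y$ given $X$.

\paragraph{MMD Methods for ME}
Without ME, minimum MMD regression satisfies oracle inequalities of order $n^{-1/2}$ \citep{AG}. The closest successor to DD is \citet{Chen}. They observe that Robust-MEM breaks the dependence between covariate and response, and they impute covariates from the posterior of a working likelihood. Their bounds contain a prior discrepancy and an imputation discrepancy. Their estimator converges to the minimiser of a limiting criterion, which is the true parameter under correct specification. Our Berkson remainder does not depend on the regression model at all. \citet{V1,V2} convolve the model with a known Classical error law. This gives an $n^{-1/2}$ oracle inequality for a weaker MMD, whose kernel is smoothed by the noise. \citet{FV} correct the original MMD using an audit sample of true values, which we do not have.

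\paragraph{Frequentist Methods for ME}
Replacing a function of $X$ by a function of $W$ with the same conditional mean is the idea behind corrected scores \citep{Nak} and deconvolution kernels \citep{FT}. The same equation governs root-$n$ estimation of functionals in instrumental regression \citep{ST}. Our filter for the Classical case is a ridge deconvolution in the spirit of \citet{HM}. It is known that very smooth scalar functionals can be estimated at polynomial or parametric rates under Gaussian noise \citep{BC}.

\paragraph{Minimax Linear Estimation}
Near-optimality of linear estimators is due to \citet{Don} for scalar functionals and to \citet{JN} for vectors, both with Gaussian observations. From the latter we take the plan of the lower bound: solve a dual problem and use a shrunken solution as a Gaussian prior. Their logarithmic factor grows with the number of constraints, which is infinite here. We avoid this by clipping the prior pointwise and applying the van Trees inequality \citep{GL}, and we also cover misspecification of the error law. Adaptation to $\eps$ uses Lepski's method, as applied to unknown contamination by \citet{DM} and \citet{JOR}.

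\section{Bayesian Nonparametric Learning}\label{sec:npl}
Nonparametric Learning draws a random distribution from a Dirichlet Process (DP) posterior and minimises a loss under it \citep{Lyd,Fong}. In Robust-MEM the analyst specifies a prior law $\F$ of $(W,X)$. In the Berkson case, $W$ follows the design and $X=W+N$ with $N\sim\F_N$. In the Classical case, $X$ follows a chosen law and $W=X+N$ with $N\sim\F_N$. In both cases $\F_X$ denotes the marginal of $X$ under $\F$, and $\F_w$ the conditional law of $X$ given $W=w$.

For a concentration parameter $c\ge0$, one draws independently
\[
\P^i\sim\DP(c+1,\F'_{w_i}),\qquad \F'_w=\tfrac1{c+1}\boldsymbol\delta_w+\tfrac c{c+1}\F_w,
\]
and minimises $\MMD_k\big(\frac1n\sum_i\P^i\times\boldsymbol\delta_{y_i},\frac1n\sum_i\P^i\times\Pg\big)$ over $\theta$. DD assume that $k_X$ is translation invariant and that there are operators $\mathcal C_\theta$ with
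\begin{equation}\label{eq:Lambda}
\mathcal C_\theta\phi(x)=\mu_{\P_{g(\theta,x)}}\ \text{ for all }x,\qquad \Lambda:=\sup_\theta\|\mathcal C_\theta\|<\infty .
\end{equation}
Their Theorem 4.1 bounds the Berkson generalisation error by
\begin{equation}\label{eq:DD}
\begin{split}
\frac2{\sqrt n}+\frac{2(1+\Lambda)}{\sqrt{n(c+2)}}
&+\frac{2c}{c+1}\Big(\Lambda\MMD_{k_X^2}(\F_N,\F_N^0)+\sqrt{\Var[\F_N^0]+\MMD^2_{k_X}(\F_N,\F_N^0)}\Big)\\
&+\frac2{c+1}\Big(\Lambda\MMD_{k_X^2}(\F_N^0,\boldsymbol\delta_0)+\sqrt{2\MMD_{k_X}(\F_N^0,\boldsymbol\delta_0)}\Big).
\end{split}
\end{equation}
Their Classical bound has a similar form, with $\Var[\P_X^0]$ in place of $\Var[\F_N^0]$.

\section{Methodology}\label{sec:method}
\subsection{Recentred Robust-MEM}
Choose a feature function $h:\R^d\to\HX$ and a probability measure $\Q$ on $\R^d$. With the same DP draws as above, set
\[
\hat\mu_h=\frac1n\sum_{i=1}^nh(w_i)\otimes\phi_Y(y_i),\qquad
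Z=\frac1n\sum_{i=1}^n(\mu_{\P^i}-\mu_{\F'_{w_i}})\otimes\phi_Y(y_i),
\]
and return the posterior draw
\begin{equation}\label{eq:est}
\theta^\star\in\argmin_{\theta\in\Theta}\big\|\hat\mu_h+Z-\mu_{\Q\times\Pg}\big\|.
\end{equation}
We assume a measurable minimiser; an approximate one adds its tolerance to the bounds. Robust-MEM is the case $h(w)=\mu_{\F'_w}$ and $\Q=\frac1n\sum_i\P^i$. That feature predicts $\phi(X)$ from $W$. Unbiasedness of $\hat\mu_h$ calls for the opposite conditioning, $\E[h(W)\mid X]=\phi(X)$. This equation may have no solution, so we solve it approximately.

\subsection{Choice of Feature Function}\label{sec:feature}
For $h$ square integrable under the prior law of $W$, define
\[
b(h)=\sup_m\big\|\EF[(h(W)-\phi(X))\otimes m(X)]\big\|,\qquad
s(h)=\sup_u\big\|\EF[h(W)\otimes u(W)]\big\|,
\]
and $v(h)^2=\EF\|h(W)\|^2$. The suprema are over measurable maps into the unit ball of a Euclidean space of any finite dimension. By finite-rank approximation they are unchanged if separable Hilbert spaces are allowed. Here $b$ measures bias, $v$ sampling noise, and $s\le v$ sensitivity to the error law. For $\delta>0$ and $\eps\ge0$, let
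\begin{equation}\label{eq:rho}
\rho(\delta,\eps)^2=\min_h\big\{b(h)^2+\delta^2v(h)^2+\eps^2s(h)^2\big\}.
\end{equation}
The objective is continuous and strongly convex on a Hilbert space, so it has a unique minimiser $h_{\delta,\eps}$. It involves neither the responses nor the model.

\subsection{Unknown Prior Misspecification}\label{sec:adapt}
For $0\le j\le J=\lceil\log_2\sqrt n\rceil$, put
\[
\eps_j=2^{-j},\qquad \hat\mu_j=\hat\mu_{h_{\delta_n,\eps_j}},\qquad R_j=4\rho(\delta_n,\eps_j)+2\eps_j .
\]
Let $\hat\jmath$ be the largest $j$ such that $\|\hat\mu_j-\hat\mu_i\|\le2R_i$ for all $i\le j$. The \emph{adaptive procedure} is \eqref{eq:est} with $\hat\mu_{\hat\jmath}$ in place of $\hat\mu_h$ and $\Q=\F_X$.

\subsection{Unknown Covariate Distribution}\label{sec:filter}
In the Classical case one can also avoid $\F_X$. Let $K(x,x')=\int e^{i\omega\cdot(x-x')}\Gamma_K(d\omega)$ be a continuous, real, translation-invariant kernel. Its RKHS is isometric to the space of $f\in L^2(\Gamma_K;\mathbb C)$ with $f(-\omega)=\overline{f(\omega)}$, the feature of $x$ being $e^{i\omega\cdot x}$. For $\lambda>0$ define
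\[
h^K_\lambda(w)(\omega)=f_\lambda(\omega)e^{i\omega\cdot w},\qquad
f_\lambda=\frac{\overline{\widehat\F_N}}{|\widehat\F_N|^2+\lambda^2}.
\]
Project $\frac1n\sum_ih^K_\lambda(w_i)$ onto the closure of the convex set of $K$-embeddings of probability measures. Let $\Q^K_\lambda$ be a probability measure whose embedding is within $1/n$ of this projection.

\section{Generalisation Error of Recentred Robust-MEM}\label{sec:theory}
\subsection{Target Distribution \& Assumptions}
We use the criterion of DD. In the Berkson case the design is fixed, and $W$ is uniform on $w_1,\dots,w_n$. We also allow an i.i.d.\ Berkson design with a known law. In the Classical case the triples are i.i.d. Let $\E_0$ denote expectation under the resulting true law of $(W,X)$, and let $\P_X^0$ be the law of $X$. Put $\P^0=\P_X^0\times\P^0_{Y|X}$ and $\P^0_\theta=\P_X^0\times\Pg$. The generalisation error is
\[
\Gen=\E\,\MMD_k(\P^0,\P^0_{\theta^\star})-\inf_{\theta\in\Theta}\MMD_k(\P^0,\P^0_\theta),
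\]
with the expectation over the data and the DP draws. The following holds throughout.

\begin{assumption}\label{as:k}
The kernels $k_X$ and $k_Y$ are measurable, bounded by one, and have separable RKHSs.
\end{assumption}

The next condition is used only when the Classical covariate law is unknown.

\begin{assumption}\label{as:model}
There are $\Lambda<\infty$ and a continuous translation-invariant kernel $K$ such that $\MMD_k(\P\times\Pg,\P'\times\Pg)\le\Lambda\MMD_K(\P,\P')$ for all $\theta,\P,\P'$.
\end{assumption}

The assumptions of DD imply this with $K=k_X^2$ \citep[Lemma 3]{AG}. Condition \eqref{eq:Lambda} is much more restrictive. With RBF kernels on $\R^d$ and $\R$, it fails for every bounded regression function with additive noise, such as a sigmoid. Indeed, $\phi(x)\to0$ weakly as $|x|\to\infty$, while $\langle\mu_{\P_{g(\theta,x)}},\phi_Y(0)\rangle$ stays away from zero.

\subsection{Main results}
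Define $b_0$ and $v_0$ as $b$ and $v$, with $\E_0$ in place of $\EF$. Let $\Delta(\Q)=\sup_\theta\MMD_k(\Q\times\Pg,\P^0_\theta)$.

\begin{proposition}\label{prop:general}
For either error structure, any fixed $h$ with $v_0(h)<\infty$ and any, possibly random, $\Q$,
\[
\Gen\le2\sqrt{b_0(h)^2+v_0(h)^2/n}+\frac2{\sqrt{n(c+2)}}+2\,\E\Delta(\Q).
\]
For Robust-MEM under the Berkson assumptions of DD, the right side is at most \eqref{eq:DD}.
\end{proposition}

Optimising the feature function gives our main theorem.

\begin{theorem}[\texttt{Berkson}]\label{thm:B}
Let $\eps=\TV(\F_N,\F_N^0)$ and $\Q=\F_X$. The following hold for every model and every $\P^0_{Y|X}$.
\begin{enumerate}
\item[(i)] If $\bar\eps\ge\eps$ and $h=h_{n^{-1/2},\bar\eps}$, then
\[
\Gen\le5\rho(n^{-1/2},\bar\eps)+8\eps+\frac2{\sqrt{n(c+2)}}.
\]
When $\bar\eps=0$, the constant $5$ can be replaced by $2$.
\item[(ii)] For a fixed design, the adaptive procedure satisfies
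\[
\Gen\le48\rho(\delta_n,\eps)+28\eps+\frac{15}{\sqrt n}\le\frac{110}{\|\mu_{\F_X}\|}\,\rho(\delta_n,\eps).
\]
\end{enumerate}
\end{theorem}

Neither $\Lambda$ nor the additive ME terms of \eqref{eq:DD} appear. The constant $\|\mu_{\F_X}\|^2$ is the mean of $k_X$ over two independent draws from $\F_X$. For an RBF kernel it is of order one when the lengthscale is comparable to the spread of the covariates.

\begin{theorem}[\texttt{Classical}]\label{thm:C}
The following hold for every $\P^0_{Y|X}$.
\begin{enumerate}
\item[(i)] Let $\F_N=\F_N^0$, $\Q=\F_X=\P_X^0$ and $h=h_{n^{-1/2},0}$. Then, for every model,
\[
\Gen\le2\rho(n^{-1/2},0)+\frac2{\sqrt{n(c+2)}}.
\]
\item[(ii)] Let $k_X$ be continuous and translation invariant, and let Assumption~\ref{as:model} hold. Take $\lambda\ge n^{-1/2}$, $h=h_\lambda^{k_X}$ and $\Q=\Q^K_\lambda$. Then, for every $\P_X^0$ and $\F_N^0$,
\[
\Gen\le2\mathcal E_{k_X}(\lambda)+2\Lambda\Big(\mathcal E_K(\lambda)+\frac1n\Big)+\frac2{\sqrt{n(c+2)}},
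\]
where
\[
\mathcal E_K(\lambda)=\Big(\int\frac{\lambda^2}{|\widehat\F_N|^2+\lambda^2}\,d\Gamma_K\Big)^{1/2}+\frac{\MMD_K(\F_N,\F_N^0)}{2\lambda}.
\]
\end{enumerate}
\end{theorem}

To state optimality, let
\[
\mathcal R_n(\eps)=\sup_{\text{models}}\ \inf_{\text{procedures}}\ \sup_{\P^0_{Y|X},\ \TV(\F_N,\F_N^0)\le\eps}\Gen .
\]
The design, the kernels and $\F$ are held fixed, and procedures may be randomised. In the Classical case we take $\eps=0$ and $\P_X^0=\F_X$. Fix $y_+,y_-\in\mathcal Y$ with $\kappa:=\frac12\|\phi_Y(y_+)-\phi_Y(y_-)\|>0$.

\begin{theorem}[Minimax optimality]\label{thm:low}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\eps=0$, with either error structure;
\item[(b)] the error is Berkson, the design is fixed, $0<\eps\le1/2$, and $k_X(x,x')\to0$ as $|x'|\to\infty$ for each $x$.
\end{enumerate}
Then, for every $n$,
\[
\mathcal R_n(\eps)\ge\frac{\kappa}{130\sqrt L}\,\rho(\delta_n,\eps).
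\]
This bound already holds for a well-specified, finite-dimensional model with binary responses.
\end{theorem}

The upper bounds of Theorems~\ref{thm:B} and \ref{thm:C}(i) are thus optimal up to a factor of order $\sqrt{\log n}$, when $\bar\eps=\eps$ in Theorem~\ref{thm:B}(i). This is true for each design and each prior separately.

\begin{remark}\label{rem:tv}
Without a condition on the model, total variation cannot be replaced by the MMD in Theorem~\ref{thm:B}. Take $d=1$, a fixed design and a symmetric atomless $\F_N$. Let $\F_N^0$ be uniform on $\pm\nu_1,\dots,\pm\nu_q$, where the $\nu_j$ are drawn from $\F_N$. Almost surely each point $w+\nu$ of the support of $X$ determines $(w,\nu)$. Consider the two models in which the response at $w+\nu$ is $y_{\sign\nu}$ and $y_{-\sign\nu}$ respectively. They give the same law to the data. As $q\to\infty$ we have $\MMD_{k_X}(\F_N,\F_N^0)\to0$. The distance between the two targets, however, tends to $2\kappa\|\EF[\phi(W+N)\sign N]\|$, which is positive for an RBF kernel and unaffected by replicating the design.
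\end{remark}

\begin{remark}\label{rem:safe}
One can still keep a guarantee like \eqref{eq:DD} when $\eps$ is large. Let $h^\circ(w)=\mu_{\F_w}$, and project the centre in \eqref{eq:est} onto the ball of radius $b(h^\circ)$ about $\hat\mu_{h^\circ}$. This adds at most $8\eps+2/\sqrt n$ to the bounds of Theorem~\ref{thm:B}. Under the assumptions of DD, the error is then also at most \eqref{eq:DD} evaluated at $c=\infty$, plus $2\sqrt{\Var[\F_N]}+2/\sqrt{n(c+2)}$. See Appendix~\ref{app:B}.
\end{remark}

\subsection{Special cases}
We first take the error law to be known.

\begin{corollary}[\texttt{Berkson}]\label{cor:B}
Let $\F_N=\F_N^0$ and let the design be fixed.
\begin{enumerate}
\item[(i)] If $k_X$ is translation invariant, the bound of Theorem~\ref{thm:B}(i) with $\bar\eps=0$ is at most \eqref{eq:DD} with $\Lambda$ set to zero, for all $n$ and $c$.
\item[(ii)] Suppose that the empirical law of the design converges weakly to $\P_W$. Suppose also that either $\P_W$ has full support and $\F_N$ has a density with nowhere vanishing Fourier transform, or the support of $\P_W$ has an interior point and $\F_N$ is a nondegenerate Gaussian. Then the bounds of Theorem~\ref{thm:B}, with $\bar\eps=0$, tend to zero.
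\end{enumerate}
\end{corollary}

\begin{corollary}[\texttt{Classical}]\label{cor:C}
In Theorem~\ref{thm:C}(ii), let $\F_N=\F_N^0$ and $\lambda=n^{-1/2}$. If $\widehat\F_N\ne0$ almost everywhere for $\Gamma_{k_X}+\Gamma_K$, then $\Gen\to0$ uniformly over $\P^0$. If $\F_N=\mathcal N(0,\sigma^2I)$, $k_X$ is RBF with lengthscale $l>2\sigma$ and $K=k_X^2$, then $\Gen=O(n^{-1/2})$.
\end{corollary}

For the rest of the section, $d=1$, $\F_N=\F_N^0=\mathcal N(0,\sigma^2)$ and $k_X(x,x')=e^{-(x-x')^2/(2l^2)}$. All variances are fixed and positive. The next result shows that no analysis of the original procedure could give Corollary~\ref{cor:B}(ii).

\begin{proposition}[\texttt{Berkson}]\label{prop:incons}
Let the empirical law of a fixed design converge weakly to $\mathcal N(0,\sigma_W^2)$. There is a well-specified two-point model in which the original Robust-MEM, with any sequence $c=c_n$, selects the wrong point with probability tending to one and has $\liminf_n\Gen>0$.
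\end{proposition}

Finally we give exact rates. In the Berkson case let the design be i.i.d.\ $\mathcal N(0,\sigma_W^2)$, and put $\sigma_X^2=\sigma_W^2+\sigma^2$. In the Classical case let $\F_X=\P_X^0=\mathcal N(0,\sigma_X^2)$. The squared correlation $r^2$ of $X$ and $W$ is $\sigma_W^2/\sigma_X^2$ and $\sigma_X^2/(\sigma_X^2+\sigma^2)$ respectively. Define
\[
l_*^2=\frac{2\sigma_X^2(1-r^2)}{r^2},\quad
\eta=\frac1{\sqrt{1-r^4}},\quad
t=\sqrt{\frac{\eta-1}{\eta+1}},\quad
\zeta=1+\frac{2\sigma_X^2}{l^2},\quad
\beta=\frac{\zeta-\eta}{\zeta+\eta}.
\]

\begin{theorem}[\texttt{Berkson} and \texttt{Classical}]\label{thm:G}
As $n\to\infty$,
\[
\mathcal R_n(0)\asymp
\begin{cases}
n^{-1/2},& l>l_*,\\
n^{-1/2}(\log n)^{1/4},& l=l_*,\\
\big(n\sqrt{\log n}\big)^{-\gamma/2},& l<l_*,
\end{cases}
\]
where in the last case $\gamma=\log\beta/\log t\in(0,1)$. The procedure \eqref{eq:est} with $h=h_{n^{-1/2},0}$ and $\Q=\F_X$ attains these rates.
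\end{theorem}

The threshold is $l_*^2=2\sigma^2(1+\sigma^2/\sigma_W^2)$ for Berkson error and $l_*^2=2\sigma^2$ for Classical error. The rate is always polynomial, although the noise is Gaussian and the regression is only measurable.

\section{Conclusion}
Recentring removes the persistent error of Robust-MEM. For Berkson error it also removes every condition on the model, and the resulting bound is nearly the best possible for each design, prior and level of misspecification.

Three questions remain. We do not close the $\sqrt{\log n}$ gap in general, although it is absent in Theorem~\ref{thm:G}. We do not show that Theorem~\ref{thm:C}(ii) is optimal. Our results also concern the accuracy of posterior draws only, and not the coverage of credible sets. The lower bounds are worst-case over models, so a particular regular model may allow faster rates.

\appendix
\section*{Appendix}
\section{Outline}
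Section~\ref{app:general} proves the general inequality. Sections~\ref{app:B} and \ref{app:C} treat the Berkson and Classical models. The lower bound is proved in Section~\ref{app:low} and the Gaussian rates in Section~\ref{app:G}.

Several proofs use binary responses. We code $y_\pm$ by $S=\pm1$ and describe a conditional law by its mean $g(x)=\E[S\mid X=x]$. Two such laws $g,g'$ with a common marginal $\P_X$ are at MMD distance
\begin{equation}\label{eq:binary}
\kappa\Big\|\int\phi\,(g-g')\,d\P_X\Big\|.
\end{equation}

\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}
Let $\hat\mu$ be any centre used in \eqref{eq:est}. For every $\theta$, the triangle inequality and the definition of $\theta^\star$ give
\begin{align}
\MMD_k(\P^0,\P^0_{\theta^\star})
&\le\|\hat\mu+Z-\mu_{\P^0}\|+\|\hat\mu+Z-\mu_{\Q\times\Pg}\|+\Delta(\Q)\nonumber\\
&\le\MMD_k(\P^0,\P^0_\theta)+2\|\hat\mu-\mu_{\P^0}\|+2\|Z\|+2\Delta(\Q).\label{eq:det}
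\end{align}
The DP variance formula, applied in an orthonormal basis, gives
\[
\E\big[\|\mu_{\P^i}-\mu_{\F'_{w_i}}\|^2\mid w_i\big]=\Var[\F'_{w_i}]/(c+2)\le1/(c+2).
\]
Given the data, the summands of $Z$ are independent and centred. Hence $\E\|Z\|\le1/\sqrt{n(c+2)}$.

Let $m^0(x)=\int\phi_Y\,d\P^0_{Y|X}(\cdot\mid x)$, so that $\|m^0\|\le1$. Then
\[
\E\hat\mu_h-\mu_{\P^0}=\E_0[(h(W)-\phi(X))\otimes m^0(X)],
\]
which has norm at most $b_0(h)$. By independence, $\E\|\hat\mu_h-\E\hat\mu_h\|^2\le v_0(h)^2/n$. The first claim follows from \eqref{eq:det} and Jensen's inequality.

Now take $h(w)=\mu_{\F'_w}$ in the setting of DD. Then $v_0(h)\le1$. By convexity and translation invariance,
\begin{align}
b_0(h)&\le\tfrac c{c+1}\E_0\|\phi(N)-\mu_{\F_N}\|+\tfrac1{c+1}\E_0\|\phi(N)-\phi(0)\|\nonumber\\
&\le\tfrac c{c+1}\sqrt{\Var[\F_N^0]+\MMD^2_{k_X}(\F_N,\F_N^0)}+\tfrac1{c+1}\sqrt{2\MMD_{k_X}(\F_N^0,\boldsymbol\delta_0)}.\label{eq:oldbias}
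\end{align}
The last step uses $\E_0\|\phi(N)-\phi(0)\|^2=2\langle\phi(0),\phi(0)-\mu_{\F_N^0}\rangle$. Next, $\Delta(\Q)\le\Lambda\MMD_{k_X^2}(\Q,\P_X^0)$. For $\Q=\frac1n\sum_i\P^i$, the DP variance formula, convexity and translation invariance give
\[
\E\MMD_{k_X^2}(\Q,\P_X^0)\le\tfrac1{\sqrt{n(c+2)}}+\tfrac c{c+1}\MMD_{k_X^2}(\F_N,\F_N^0)+\tfrac1{c+1}\MMD_{k_X^2}(\F_N^0,\boldsymbol\delta_0).
\]
Substitution yields \eqref{eq:DD}.\qed

\subsection{Proofs for the \texttt{Berkson} error model}\label{app:B}
\subsubsection{Proof of Theorem~\ref{thm:B}}
The prior and the truth share the law of $W$. If $\|m\|\le1$, the integrals of $m$ and of $\phi\otimes m$ against $\P^0_{X|w}-\F_w$ have norm at most $2\eps$, for every $w$. Therefore
\begin{equation}\label{eq:transfer}
v_0(h)=v(h),\qquad b_0(h)\le b(h)+2\eps s(h)+2\eps,\qquad \Delta(\F_X)\le2\eps .
\end{equation}
For $h=h_{n^{-1/2},\bar\eps}$, Cauchy--Schwarz gives $b+2\eps s+v/\sqrt n\le\sqrt6\,\rho(n^{-1/2},\bar\eps)$. Proposition~\ref{prop:general} now gives (i). If $\bar\eps=0$, the square root in that proposition equals $\rho(n^{-1/2},0)$.

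For (ii), changing $y_i$ changes $\|\hat\mu_h-\E\hat\mu_h\|$ by at most $2\|h(w_i)\|/n$. McDiarmid's inequality shows that
\[
\|\hat\mu_h-\E\hat\mu_h\|\le(1+\sqrt{2L})\,v(h)/\sqrt n\le(1+\sqrt2)\,\delta_nv(h)
\]
except with probability $e^{-L}$. Since $J+1\le2\sqrt n$, this holds for all $J+1$ feature functions on an event $\Omega$ of probability at least $1-1/(2\sqrt n)$.

Let $j_*$ be the largest $j\le J$ with $\eps_j\ge\eps$. On $\Omega$, \eqref{eq:transfer} and Cauchy--Schwarz give $\|\hat\mu_j-\mu_{\P^0}\|\le R_j$ for all $j\le j_*$, because $1+4+(1+\sqrt2)^2\le16$. The $R_j$ are nonincreasing, so $j_*$ passes the test that defines $\hat\jmath$. Hence $\hat\jmath\ge j_*$ and $\|\hat\mu_{\hat\jmath}-\mu_{\P^0}\|\le3R_{j_*}$.

We have $\eps_{j_*}\le\max(2\eps,n^{-1/2})$. As $s\le v$ and $n^{-1/2}\le\delta_n$, it follows that $\rho(\delta_n,\eps_{j_*})\le2\rho(\delta_n,\eps)$. Thus $R_{j_*}\le8\rho(\delta_n,\eps)+4\eps+2/\sqrt n$. Use \eqref{eq:det} on $\Omega$ and $\MMD_k\le2$ off $\Omega$ to get
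\[
\Gen\le6R_{j_*}+\sqrt{2/n}+4\eps+1/\sqrt n\le48\rho(\delta_n,\eps)+28\eps+15/\sqrt n .
\]
Finally, constant $m$ and $u$ show that $\|\mu_{\F_X}\|\le b(h)+s(h)\le b(h)+v(h)$ for all $h$. Consequently, for $\eps\le1$,
\begin{equation}\label{eq:trivial}
\max\{\eps,\min(\delta,1)\}\,\|\mu_{\F_X}\|\le\sqrt2\,\rho(\delta,\eps).
\end{equation}
The last inequality of (ii) follows since $48+43\sqrt2<110$.\qed

\subsubsection{Proof of Remark~\ref{rem:safe}}
Projection onto a ball is nonexpansive. It therefore increases the distance to $\mu_{\P^0}$ by at most the distance from $\mu_{\P^0}$ to the ball. By \eqref{eq:transfer} and $v(h^\circ)\le1$, the latter has mean at most $4\eps+n^{-1/2}$. This gives the first claim through \eqref{eq:det}.

The projected centre is also within $b(h^\circ)\le\sqrt{\Var[\F_N]}$ of $\hat\mu_{h^\circ}$. The second claim follows from \eqref{eq:det}, from \eqref{eq:oldbias} with $c=\infty$, and from $\Delta(\F_X)\le\Lambda\MMD_{k_X^2}(\F_N,\F_N^0)$.\qed

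\subsubsection{Proof of Corollary~\ref{cor:B}}
For (i), insert $h(w)=\mu_{\F'_w}$ in \eqref{eq:rho} and use \eqref{eq:oldbias}.

For (ii), let $f$ be the density of $\F_N$. Consider the functions $x\mapsto\int a(w)f(x-w)\P_W(dw)$ with $a$ bounded and continuous. We claim that they are dense in $L^1(\R^d)$. If $m\in L^\infty$ annihilates them, the continuous function $w\mapsto\int m(x)f(x-w)dx$ vanishes on the support of $\P_W$. It then vanishes everywhere, by real analyticity in the Gaussian case. By Wiener's theorem, the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1$. So $m=0$, and the claim follows from the Hahn--Banach theorem.

Fix $\tau>0$. Approximate $\phi\cdot(f*\P_W)\in L^1(\R^d;\HX)$ by simple functions and apply the claim. This gives a bounded continuous $h$ such that
\[
\Big\|\int G_w\,\P_W(dw)\Big\|_{L^1(\R^d;\HX)}\le\tau,\qquad G_w(x)=(h(w)-\phi(x))f(x-w).
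\]
The map $w\mapsto G_w$ is bounded and continuous into $L^1(\R^d;\HX)$. Hence $\frac1n\sum_iG_{w_i}$ converges in that space to $\int G_w\P_W(dw)$. Since $b(h)\le\|\frac1n\sum_iG_{w_i}\|_{L^1}$ and $v(h)\le\sup\|h\|$, we get $\limsup_n\rho(\delta_n,0)\le\tau$. Finally, $\tau$ is arbitrary and $\rho(n^{-1/2},0)\le\rho(\delta_n,0)$. This proves the assertion for Theorem~\ref{thm:B}(i) and for the first bound in (ii), which is the one intended here.\qed

\subsubsection{Proof of Proposition~\ref{prop:incons}}
Take binary responses with $g_\theta(x)=\theta\cos(\omega x)$, $\theta\in\{0,1\}$, and true value $\theta=1$. The Robust-MEM objective is $\kappa\|A_n-\theta B_n\|$, where
\[
A_n=\frac1n\sum_iS_i\,\mu_{\P^i},\qquad B_n=\frac1n\sum_i\int\phi(x)\cos(\omega x)\,\P^i(dx).
\]
These are averages of independent terms of norm at most one. Thus $A_n-A$ and $B_n-B$ tend to zero in probability, uniformly in $c$, where for $W\sim\mathcal N(0,\sigma_W^2)$
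\[
A=e^{-\sigma^2\omega^2/2}\,\E[\cos(\omega W)\mu_{\F'_W}],\qquad
B=\E\int\phi(x)\cos(\omega x)\,\F'_W(dx).
\]
The signed measure $\cos(\omega x)\mathcal N(0,V)(dx)$ has Fourier transform $\frac12(e^{-V(\xi-\omega)^2/2}+e^{-V(\xi+\omega)^2/2})$. This is positive and decreasing in $V$. Let $q(V)$ be its norm in $L^2(\Gamma_{k_X})$, where $\Gamma_{k_X}=\mathcal N(0,l^{-2})$. For all $c$,
\[
\|A\|\le e^{-\sigma^2\omega^2/2}q(\sigma_W^2),\qquad \|B\|\ge q(\sigma_W^2+\sigma^2).
\]
A Gaussian integral gives $q(V)^2\asymp\exp\{-\omega^2V/(1+2V/l^2)\}$ as $\omega\to\infty$. The derivative of $V/(1+2V/l^2)$ is less than one for $V>0$. We may therefore fix $\omega$ so that $\|A\|\le\|B\|/3$ for all $c$. Then $\theta=0$ is selected with probability tending to one. By \eqref{eq:binary}, $\Gen\to\kappa\,q(\sigma_W^2+\sigma^2)>0$.\qed

\subsection{Proofs for the \texttt{Classical} error model}\label{app:C}
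\subsubsection{Proof of Theorem~\ref{thm:C}}
Part (i) is Proposition~\ref{prop:general} with $b_0=b$, $v_0=v$ and $\Delta=0$.

For (ii), let $h=h_\lambda^{k_X}$ and $\|m\|\le1$. Since $N$ is independent of $X$, the element $\E_0[(h(W)-\phi(X))\otimes m(X)]$ is represented by
\[
\omega\mapsto\big(f_\lambda(\omega)\widehat\F_N^0(\omega)-1\big)\,\E_0[e^{i\omega\cdot X}m(X)].
\]
With norms in $L^2(\Gamma_{k_X})$, this gives $b_0(h)\le\|f_\lambda\widehat\F_N-1\|+\|f_\lambda(\widehat\F_N^0-\widehat\F_N)\|$. Also $v_0(h)=\|f_\lambda\|$. Now
\[
|f_\lambda\widehat\F_N-1|^2+\lambda^2|f_\lambda|^2=\frac{\lambda^2}{|\widehat\F_N|^2+\lambda^2},\qquad |f_\lambda|\le\frac1{2\lambda},
\]
and $\|\widehat\F_N^0-\widehat\F_N\|=\MMD_{k_X}(\F_N,\F_N^0)$. Hence $\sqrt{b_0^2+v_0^2/n}\le\mathcal E_{k_X}(\lambda)$.

The same calculation with $K$ and $m=1$ shows that $\frac1n\sum_ih^K_\lambda(w_i)$ has mean distance at most $\mathcal E_K(\lambda)$ from the $K$-embedding of $\P_X^0$. Projection does not increase this distance. So $\E\Delta(\Q^K_\lambda)\le\Lambda(\mathcal E_K(\lambda)+1/n)$, and Proposition~\ref{prop:general} applies.\qed

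\subsubsection{Proof of Corollary~\ref{cor:C}}
The first claim is dominated convergence. For the second, $\mathcal E_K(n^{-1/2})^2\le n^{-1}\int e^{\sigma^2|\omega|^2}\Gamma_K(d\omega)$, and likewise for $k_X$. The spectral measures are $\mathcal N(0,2l^{-2}I)$ and $\mathcal N(0,l^{-2}I)$, so both integrals are finite when $l>2\sigma$.\qed

\subsection{Proof of Minimax Optimality (Theorem~\ref{thm:low})}\label{app:low}
Write $\delta=\delta_n$ and $\rho=\rho(\delta,\eps)$, and assume $\rho>0$. For $m,u$ as in Section~\ref{sec:feature}, put
\[
\Psi(h;m,u)=\big\|\EF[(h(W)-\phi(X))\otimes m(X)]\big\|^2+\eps^2\big\|\EF[h(W)\otimes u(W)]\big\|^2+\delta^2v(h)^2 .
\]

\begin{lemma}\label{lem:dual}
We have $\rho^2=\sup_{m,u}\inf_h\Psi(h;m,u)$, and the supremum may be restricted to $\|m\|\equiv\|u\|\equiv1$.
\end{lemma}
\begin{proof}
By definition $\rho^2=\inf_h\sup_{m,u}\Psi$. As $\Psi(0;m,u)\le1$, all infima may be restricted to the weakly compact ball $\{v(h)\le1/\delta\}$. There $\Psi$ is convex and weakly lower semicontinuous in $h$. For $p\in[0,1]$, the maps $m=(\sqrt p\,m_1,\sqrt{1-p}\,m_2)$ and $u=(\sqrt p\,u_1,\sqrt{1-p}\,u_2)$ satisfy
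\[
\Psi(\cdot\,;m,u)=p\Psi(\cdot\,;m_1,u_1)+(1-p)\Psi(\cdot\,;m_2,u_2),
\]
so $\Psi$ is concave-like in $(m,u)$. These are the hypotheses under which \citet[Theorem 2]{Fan} allows infimum and supremum to be exchanged. Appending one coordinate to each of $m$ and $u$ makes their norms one and does not decrease $\Psi$.
\end{proof}

\begin{lemma}\label{lem:three}
Three independent estimators of a point in a Hilbert space, each with mean error at most $R$, can be combined into one with mean squared error at most $27R^2$.
\end{lemma}
\begin{proof}
Let the errors be $d_1,d_2,d_3$, with median $d$. Output a member of the closest pair of estimates. This pair has diameter at most $2d$ and contains an estimate with error at most $d$. The output thus has error at most $3d$. Finally, $d^2\le d_1d_2+d_1d_3+d_2d_3$, which has mean at most $3R^2$.
\end{proof}

\paragraph{The model.}
By Lemma~\ref{lem:dual}, fix $m,u$ of norm one with $\inf_h\Psi(h;m,u)\ge0.99\rho^2$. Let $D$ be the sum of their dimensions.

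In case (a), put $z(x)=(m(x),0)\in\R^D$. In case (b), choose $\xi\in\R^d$ such that the points $w\pm\xi$, as $w$ ranges over the distinct design values, are distinct and are not atoms of $\F_X$. On a line through the origin, this excludes only countably many $\xi$. Set
\[
\F_N^0=(1-\eps)\F_N+\tfrac\eps2(\boldsymbol\delta_\xi+\boldsymbol\delta_{-\xi}),\qquad
z(w\pm\xi)=(0,u(w)),
\]
and $z(x)=(m(x),0)$ elsewhere. In both cases $\TV(\F_N,\F_N^0)\le\eps$, $\|z\|\equiv1$, and
\[
\bar z(w):=\int z\,d\P^0_{X|w}=\Big((1-\eps)\int m\,d\F_w,\ \eps u(w)\Big).
\]
Take a $C^1$ function $T$ with $|T|\le1/2$, $0\le T'\le1$ and $T(x)=x$ for $|x|\le1/4$. Let $\alpha^2=1/(32L)$. The model has binary responses with
\[
g_\theta(x)=T\big(\alpha\langle\theta,z(x)\rangle\big),\qquad\theta\in\R^D .
\]

\paragraph{A trace bound.}
Put $C=\EF[\bar z(W)\bar z(W)^\top]$ and $H=(I+\delta^{-2}C)^{-1}$. Define $B:\R^D\to\HX$ by $B=\big((1-\eps)\EF[\phi(X)m(X)^\top],\,0\big)$. None of these depends on $\xi$. For $h(w)=\delta^{-2}BH\bar z(w)$ we have $\EF[h(W)\bar z(W)^\top]-B=-BH$ and $\delta^2v(h)^2=\delta^{-2}\tr(BHCHB^*)$. Adding the two contributions and separating the two blocks of coordinates,
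\begin{align*}
\tr(BHB^*)&=\big\|\EF[h(W)\bar z(W)^\top]-B\big\|_{\rm HS}^2+\delta^2v(h)^2\\
&\ge(1-\eps)^2\,\Psi(h;m,u)\ \ge\ 0.99\rho^2/4 .
\end{align*}
Let $\Pi$ be the orthogonal projection onto the finite-dimensional range of $B$, and let $B_\xi=\Pi\,\E_0[\phi(X)z(X)^\top]$. In case (a), $B_\xi=B$. In case (b), the assumption on $k_X$ gives $\phi(w\pm\xi)\to0$ weakly as $|\xi|\to\infty$. Then $\Pi\phi(w\pm\xi)\to0$ in norm, so $B_\xi\to B$. We fix $\xi$ such that
\begin{equation}\label{eq:trace}
\tr(B_\xi HB_\xi^*)\ge0.98\rho^2/4 .
\end{equation}

\paragraph{The van Trees inequality.}
Suppose that a procedure has $\Gen\le R$ whenever the truth lies in this model. Let $\psi(\theta)=\Pi\,\E_0[\phi(X)g_\theta(X)]$. By \eqref{eq:binary} and Lemma~\ref{lem:three}, three independent copies of the data yield a bounded estimator $\hat\psi$ with $\E_\theta\|\hat\psi-\psi(\theta)\|^2\le27R^2/\kappa^2$ for all $\theta$.

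Give $\theta$ the prior $\mathcal N(0,I)$. Let $V$ be the gradient in $\theta$ of the joint log density of $\theta$ and the $3n$ observations, and let $\mathcal I=\E[VV^\top]$. The likelihood and $\psi$ are bounded with bounded derivatives. Integration by parts gives $\E[(\hat\psi-\psi)V^\top]=\E\nabla\psi=:G$. Expanding $\E\|\hat\psi-\psi-G\mathcal I^{-1}V\|^2\ge0$, we obtain
\begin{equation}\label{eq:vt}
27R^2/\kappa^2\ge\tr(G\mathcal I^{-1}G^*).
\end{equation}
For every $x$, the variable $\langle\theta,z(x)\rangle$ is standard normal. Hence
\begin{equation}\label{eq:tail}
\Pr\big(|\alpha\langle\theta,z(x)\rangle|>1/4\big)\le2e^{-L}=1/(2n).
\end{equation}
Moreover $\tau=\E\,T'(\alpha\langle\theta,z(x)\rangle)$ does not depend on $x$. So $G=\alpha\tau B_\xi$, with $\tau\ge1/2$.

It remains to bound $\mathcal I$. The mean of $S$ given $W=w$ is $M_\theta(w)=\int g_\theta\,d\P^0_{X|w}\in[-\frac12,\frac12]$. Its gradient is $\alpha(\bar z(w)-e_\theta(w))$, where
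\[
e_\theta(w)=\int\big(1-T'(\alpha\langle\theta,z\rangle)\big)z\,d\P^0_{X|w}.
\]
By Jensen's inequality and \eqref{eq:tail}, the prior mean of $\|e_\theta(w)\|^2$ is at most $1/(2n)$. The Fisher information of one response is
\[
\frac{\nabla M_\theta\nabla M_\theta^\top}{1-M_\theta^2}\preceq\frac83\alpha^2\big(\bar z\bar z^\top+e_\theta e_\theta^\top\big).
\]
Summing over the $3n$ observations and adding the information of the prior,
\[
\mathcal I\preceq(1+4\alpha^2)I+8\alpha^2nC\preceq\tfrac98(I+\delta^{-2}C)=\tfrac98H^{-1}.
\]
With \eqref{eq:trace} and \eqref{eq:vt}, this gives
\[
\frac{R^2}{\kappa^2}\ge\frac1{27}\cdot\frac89\cdot\frac{\alpha^2}4\cdot\frac{0.98\rho^2}4=\frac{0.98\rho^2}{15552\,L}>\frac{\rho^2}{130^2L},
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:G}}\label{app:G}
Rescale $X$ and $W$ to unit variance, so that $k_X(x,x')=\exp\{-(\zeta-1)(x-x')^2/4\}$. Let $p$ be the standard normal density. Write $(Af)(w)=\E[f(X)\mid W=w]$. Let $H_j$ be the orthonormal Hermite functions, and put
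\[
e_j(x)=\eta^{1/4}H_j(\sqrt\eta\,x),\qquad a_j=\E[\phi(X)e_j(X)]\in\HX .
\]
We use the classical facts
\[
H_j''=(x^2-2j-1)H_j,\qquad H_j'=\sqrt{j/2}\,H_{j-1}-\sqrt{(j+1)/2}\,H_{j+1},
\]
together with $\|H_j\|_\infty\le1$, $H_j(0)^2\lesssim(j+1)^{-1/2}$ and $\int x^2H_j^2=j+\frac12$. We also use Mehler's formula: for $|z|<1$ and $x_\pm=(x\pm x')/\sqrt2$,
\begin{equation}\label{eq:mehler}
\sum_jz^je_j(x)e_j(x')=\sqrt{\frac\eta{\pi(1-z^2)}}\,
\exp\Big\{-\frac\eta2\Big(\frac{1-z}{1+z}x_+^2+\frac{1+z}{1-z}x_-^2\Big)\Big\}.
\end{equation}

\begin{lemma}\label{lem:herm}
$\|H_j\|_1\lesssim(j+1)^{1/4}$ and $\|H_j'\|_\infty\lesssim(j+1)^{1/4}$.
\end{lemma}
\begin{proof}
Cauchy--Schwarz with the weight $1+x^2/(j+\frac12)$ gives $\|H_j\|_1^2\le2\pi\sqrt{j+1/2}$. Next, $U=(H_j')^2+(2j+1-x^2)H_j^2$ has $U'=-2xH_j^2$, so $U\le U(0)\lesssim\sqrt{j+1}$. At a maximiser of $|H_j'|$ we have $H_j''=0$, and therefore $(H_j')^2=U$.
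\end{proof}

\begin{lemma}\label{lem:spec}
There is $\lambda_0>0$ such that, with $\lambda_j=\lambda_0t^j$,
\begin{equation}\label{eq:eig}
\E[(Ae_j)(W)\,m(X)]=\lambda_j\int e_jm\,dx\qquad\text{for all bounded }m .
\end{equation}
If $l>l_*$, then $\sum_j\|a_j\|^2/\lambda_j<\infty$. If $l\le l_*$, then $t\le\beta<1$ and $\|a_j\|^2\sim C\beta^jj^{-1/2}$ for some $C>0$. Moreover $\beta=t$ exactly when $l=l_*$.
\end{lemma}
\begin{proof}
Two copies of $X$ that are independent given $W$ are bivariate normal with correlation $r^2$. Since
\[
\eta\,\frac{1-t}{1+t}=\frac1{1+r^2},\qquad\eta\,\frac{1+t}{1-t}=\frac1{1-r^2},
\]
their density is a multiple of \eqref{eq:mehler} at $z=t$. This proves \eqref{eq:eig}.

Integrate \eqref{eq:mehler} against $p(x)p(x')k_X(x,x')=(2\pi)^{-1}e^{-(x_+^2+\zeta x_-^2)/2}$. The result is
\[
\sum_j\|a_j\|^2z^j=C'\,(1-t^2z)^{-1/2}(1-\beta z)^{-1/2},\qquad C'>0 .
\]
As $\zeta>1$, we have $-t^2<\beta<1$. Also $\beta-t$ has the sign of $\zeta-1/(1-r^2)$, which is the sign of $l_*-l$. If $l>l_*$, the radius of convergence exceeds $1/t$. Otherwise $1/\beta$ is the unique dominant singularity, and the binomial series gives the stated asymptotics.
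\end{proof}

\paragraph{Upper bounds.}
By \eqref{eq:eig}, the functions $Ae_j/\sqrt{\lambda_j}$ are orthonormal under the law of $W$. So $h_J=\sum_{j\le J}a_j\,Ae_j/\lambda_j$ has $v(h_J)^2=\sum_{j\le J}\|a_j\|^2/\lambda_j$. The Hermite expansion of $\phi p\in L^2(\R;\HX)$ is $\sum_ja_je_j$, and by the two lemmas it converges absolutely in $L^1$. Hence \eqref{eq:eig} gives
\[
\E[(\phi(X)-h_J(W))\otimes m(X)]=\sum_{j>J}a_j\otimes\int e_jm\,dx,
\qquad b(h_J)\le\sum_{j>J}\|a_j\|\,\|e_j\|_1 .
\]
If $l>l_*$, letting $J\to\infty$ gives $\rho(n^{-1/2},0)\lesssim n^{-1/2}$.

If $l\le l_*$, then $b(h_J)^2\lesssim\beta^J$. Choose $J\asymp\log n$ with
\begin{equation}\label{eq:J}
t^J\asymp1/\big(n\sqrt{\log n}\big).
\end{equation}
For $l=l_*$ we have $b(h_J)^2\lesssim1/n$ and $v(h_J)^2\asymp\sqrt J$. For $l<l_*$ we have
\[
v(h_J)^2/n\asymp\frac{\beta^J}{n\,t^J\sqrt J}\asymp\beta^J\asymp\big(n\sqrt{\log n}\big)^{-\gamma}.
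\]
Theorems~\ref{thm:B}(i) and \ref{thm:C}(i) give the three upper bounds.

\paragraph{Lower bounds.}
Theorem~\ref{thm:low} and \eqref{eq:trivial} give $\mathcal R_n(0)\gtrsim n^{-1/2}$, which settles $l>l_*$.

Let $l=l_*$ and let $\delta$ be small. Take any $h$ with $b(h)\le\delta^{2/3}$, and set $h^{(j)}=\E[h(W)(Ae_j)(W)]/\sqrt{\lambda_j}$. The choice $m=\eta^{-1/4}e_j$ shows that $\|\sqrt{\lambda_j}\,h^{(j)}-a_j\|\le\eta^{1/4}\delta^{2/3}$. For all $j$ with $t^j\ge\delta$, this is at most $\|a_j\|/2$. Bessel's inequality then gives
\[
v(h)^2\ge\sum_{j:\,t^j\ge\delta}\frac{\|a_j\|^2}{4\lambda_j}\gtrsim\sqrt{\log(1/\delta)} .
\]
Any other $h$ has $b(h)^2>\delta^{4/3}$. Hence $\rho(\delta,0)\gtrsim\delta(\log(1/\delta))^{1/4}$, and Theorem~\ref{thm:low} gives $\mathcal R_n(0)\gtrsim n^{-1/2}(\log n)^{1/4}$.

Let $l<l_*$. Take $J$ as in \eqref{eq:J} and
\[
f(x)=J^{-1/4}\eta^{1/4}H_{J+1}'(\sqrt\eta\,x)=J^{-1/4}\Big(\sqrt{\tfrac{J+1}2}\,e_J(x)-\sqrt{\tfrac{J+2}2}\,e_{J+2}(x)\Big).
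\]
By Lemma~\ref{lem:herm}, $\|f\|_\infty\lesssim1$. By orthogonality, $\E(Af)(W)^2\lesssim\sqrt J\,t^J\lesssim1/n$. Since $\|a_{J+2}\|/\|a_J\|\to\beta<1$,
\[
\|\E[\phi(X)f(X)]\|\gtrsim J^{1/4}\|a_J\|\asymp\beta^{J/2}.
\]
Consider the two-point binary model $g_\pm=\pm\tau f$, where $\tau>0$ is a small constant with $\tau\|f\|_\infty\le1/2$. The $\chi^2$ divergence between the laws of one observation is at most $\frac{16}3\tau^2\E(Af)(W)^2\lesssim\tau^2/n$. For small $\tau$, the laws of the whole sample are therefore within total variation $1/2$. By \eqref{eq:binary}, the two targets are at MMD distance $\gtrsim\beta^{J/2}$. Le Cam's two-point inequality gives $\mathcal R_n(0)\gtrsim\beta^{J/2}\asymp(n\sqrt{\log n})^{-\gamma/2}$.\qed

\end{document}
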